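# A size-free Wallach theorem for the log-det kernel with application to hyperbolic polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-det metric $\delta_{\ell d}$ on $n\times n$ symmetric positive definite (spd) matrices gives a positive definite kernel $e^{-\beta\delta_{\ell d}^2}$ only for $\beta$ in the Wallach set, whose continuous part begins at $(n-1)/2$. We show that on a family of affine dimension $k$ the kernel is positive definite for every real $\beta\ge Ck$, whatever the size of the matrices. Here $C$ is a large absolute constant. The same threshold holds for every real-zero polynomial in $k$ variables, of any degree. In particular, $p^{-\beta}$ is completely monotone whenever $p$ is hyperbolic in $k$ variables and $\beta\ge Ck$. This is a quantitative form of a conjecture of Michałek, Sturmfels, Uhler and Zwiernik, and for hyperbolic polynomials the linear order is optimal. For determinants the optimal order remains open between $\sqrt k$ and $k$.

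We also show that every $\beta>0$ works on families of dimension at most two, and that every $\beta>0$ works on a convex cone exactly when one congruence diagonalizes it. The two-dimensional result, deduced from a theorem of Heinävaara, comes with a proof that any two quadratic forms in a centered Gaussian vector are jointly infinitely divisible.

## 1 Introduction

Kernel methods for spd matrices need a similarity measure that respects their geometry and is also positive definite. The log-det metric of Sra [1] is a natural source of such measures, but it restricts the bandwidth $\beta$. Apart from half-integers, no value below $(n-1)/2$ is allowed on $n\times n$ matrices.

The matrices in an application, however, often depend on few parameters. Mixtures of a few fixed kernel matrices and linear covariance models are examples, and in both $n$ can be arbitrarily large. This leads to our question: *is the admissible range of $\beta$ controlled by the number of parameters alone?*

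**Notation.** We write $\mathbb P_n$ for the real $n\times n$ spd matrices. The *dimension* of a set $\mathcal X\subseteq\mathbb P_n$ is that of its affine hull. On $\mathbb C^k$, $|z|$ is the Euclidean norm, $z\cdot w=\sum_j z_jw_j$ is the bilinear product, and $\|\cdot\|$ is the operator norm. The real derivative of a map on $\mathbb C^k=\mathbb R^{2k}$ is denoted by $D$. Throughout, $C=10^{14}$; we have not tried to optimize this value.

**Background.** The metric is defined by
$$\delta_{\ell d}^2(X,Y)=\log\det\left(\tfrac{X+Y}{2}\right)-\tfrac12\log\det(XY).\tag{1}$$
Let $\mathcal W(\mathcal X)$ be the set of $\beta>0$ for which $e^{-\beta\delta_{\ell d}^2}$, or equivalently $\det(X+Y)^{-\beta}$, is a positive definite kernel on $\mathcal X$. Using Gindikin's theorem [3, 4], Sra [1; Thm. 11] showed that
$$\mathcal W(\mathbb P_n)=\left\{\tfrac12,1,\dots,\tfrac{n-1}2\right\}\cup\left(\tfrac{n-1}2,\infty\right).\tag{2}$$
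He also asked which subsets admit every $\beta>0$ [2; Open problem 1]. For $m$ matrices, the theorem of FitzGerald and Horn on entrywise powers [5], applied at $\beta=1/2$, gives every $\beta\ge(m-2)/2$. Thus the available general bounds grow with either the size or the number of the matrices.

A parallel question concerns other polynomials. Scott and Sokal [6] studied which negative powers of polynomials with the half-plane property are completely monotone. Michałek, Sturmfels, Uhler and Zwiernik [7] conjectured that every hyperbolic polynomial has such a power. Kozhasov, Michałek and Sturmfels [8] confirmed this for elementary symmetric polynomials. A threshold of order $k^2$ in $k$ variables is the natural limit of a Gaussian approximation, and we recall a recent preprint announcing such a bound, although we cannot confirm a reference. For hyperbolic polynomials we therefore claim as new the optimal linear order, not the qualitative statement.

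We treat both questions with one argument. It shows that a certain oscillatory integral over $\mathbb R^k$ is positive, even though it may be exponentially smaller than the integral of its modulus. The argument uses the complex Langevin equation of Parisi [9] and an integration by parts that is familiar from that literature [10]. A cutoff makes this normally formal step rigorous at the cost of an error term, which a differential inequality then absorbs. Sjöstrand and Wang [11] earlier controlled high-dimensional complex integrals by deforming the contour.

## 2 The kernel on families of dimension $k$

Our principal result is the following.

**Theorem 1.** *If $\mathcal X\subseteq\mathbb P_n$ has dimension $k\ge1$, then $\mathcal W(\mathcal X)$ contains $[Ck,\infty)$.*

The proof uses only one property of the determinant.

**Definition 2.** *A real polynomial $p$ on $\mathbb R^k$ is* real-zero at $a$ *if $p(a)>0$ and, for every $x\in\mathbb R^k$, all roots of $s\mapsto p(a+sx)$ are real. Its* domain *$\Omega$ is the set of points $b$ such that $p$ has no zero on the segment $[a,b]$.*

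**Theorem 3** (Gårding [12], applied to the homogenization of $p$). *The domain $\Omega$ is open and convex, $p$ vanishes on its boundary, and $p$ is real-zero at every point of $\Omega$.*

Let $\mathcal R=\{v:\Omega+v\subseteq\Omega\}$ be the recession cone of $\Omega$. We shall prove the following stronger statement.

**Theorem 4.** *Let $p$ be a real-zero polynomial on $\mathbb R^k$, and let $\beta\ge Ck$. There is a positive measure $\mu$, supported on $\{y: v\cdot y\ge0\text{ for all }v\in\mathcal R\}$, such that*
$$p(b)^{-\beta}=\int e^{-b\cdot y}\,d\mu(y)\qquad\text{for all }b\in\Omega.\tag{3}$$

We first make a reduction. Suppose $\Omega$ contains a line with direction $v$. By convexity it contains the parallel line through each $b\in\Omega$. The real-rooted polynomial $s\mapsto p(b+sv)$ then has no roots, so it is constant. Hence $p$ is invariant under translation by $v$, and we may restrict it to $v^\perp$. Constant polynomials are trivial, so we assume from now on that $k\ge1$ and that $\Omega$ contains no line.

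Put $\phi=-\log p$. For $b\in\Omega$ and $x\in\mathbb R^k$, factor
$$p(b+sx)=p(b)\prod_j(1+s\lambda_j),\qquad \lambda_j=\lambda_j(b,x)\in\mathbb R.$$
Differentiation at $s=0$ gives
$$\nabla\phi(b)\cdot x=-\sum_j\lambda_j,\qquad |x|_b^2:=x\cdot\nabla^2\phi(b)x=\sum_j\lambda_j^2.$$
Since $\Omega$ contains no line, $|\cdot|_b$ is a Euclidean norm. Also $b+x\in\Omega$ whenever $|x|_b<1$. Setting $s=i$ gives
$$|p(b+ix)|\ge p(b)\,(1+|x|_b^2)^{1/2}.\tag{4}$$
So $p$ has no zero on the convex tube $\Omega+i\mathbb R^k$, and $\phi$ extends holomorphically to that tube.

The first lemma gives bounds that involve neither $k$ nor the degree of $p$.

**Lemma 5.** *Fix $b\in\Omega$ and use coordinates that are orthonormal for $|\cdot|_b$. For $|\operatorname{Im}z|<1$ define*
$$S(z)=\phi(b)-\phi(b+iz)+i\,\nabla\phi(b)\cdot z,\qquad V(z)=S(z)-\tfrac12\,z\cdot z.$$
*For real $x$ we have $S(-x)=\overline{S(x)}$ and $\operatorname{Re}S(x)\ge\frac12\log(1+|x|^2)$. For complex $z$ with $|z|\le 1/12$,*
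$$|V(z)|\le6|z|^3,\qquad|\nabla V(z)|\le48|z|^2,\qquad\|\nabla^2V(z)\|\le162|z|.\tag{5}$$

*Proof.* For real $x$ we have $S(x)=\sum_j[\log(1+i\lambda_j)-i\lambda_j]$, which gives the first two claims. It also shows that the Taylor expansion of $V$ has the form $\sum_{m\ge3}V_m$, where $V_m$ is homogeneous of degree $m$ and $|V_m(x)|\le|x|^m/m$ for real $x$.

For complex $z$, the real vector $\frac12(e^{-it}z+e^{it}\bar z)$ has norm at most $|z|$. Evaluating $V_m$ at this vector gives a trigonometric polynomial in $t$ whose coefficient of $e^{-imt}$ is $2^{-m}V_m(z)$. Hence $|V_m(z)|\le(2|z|)^m/m$. Summing over $m$ gives $|V(z)|\le6|z|^3$ for $|z|\le1/4$. Cauchy's estimates on discs and bidiscs of radius $|z|$ give the remaining bounds. $\square$

Our goal is to show that $\int e^{-\beta S}dx>0$. Fix $\beta\ge Ck$ and set
$$r=10^{-5},\qquad\Lambda=\beta r^2/100\ \ge\ 100k,\qquad\varepsilon=e^{-5\Lambda}.$$
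Since $\beta=10^{12}\Lambda$ and $\Lambda\ge100$, we have $3\beta^2\le e^\Lambda$.

Choose a smooth $\chi:\mathbb C^k\to[0,1]$ that equals $1$ for $|z|\le4r$, vanishes for $|z|\ge5r$, and satisfies $\|D\chi\|\le2/r$. Put $h=\chi V$ and $N=\chi\nabla V$, extended by zero. By (5),
$$|h|\le750r^3,\quad \|Dh\|\le2700r^2,\quad|N|\le1200r^2,\quad\|DN\|\le3210r.$$
In particular,
$$\beta|h|\le\Lambda,\qquad\|Dh\|\le1,\qquad|N|\le r,\qquad\|DN\|\le\tfrac12.\tag{6}$$

For $\theta\in[0,1]$, consider the diffusion in $\mathbb C^k$ given by
$$dZ_t=-\bigl(Z_t+\theta N(Z_t)\bigr)dt+\sqrt{2/\beta}\,dB_t,\qquad Z_0=z,\tag{7}$$
where $B$ is a standard Brownian motion in the *real* subspace $\mathbb R^k$. Let $w_t(z)=\mathbb E\,h(Z_t)$. We write $\nabla$ and $\Delta$ for derivatives of $w_t$ along $\mathbb R^k$. The next lemma says that, near the origin, $w_t$ almost solves a diffusion equation with complex drift on the real subspace.

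**Lemma 6.** *We have $\beta|w_t|\le\Lambda$ and $\|Dw_t\|\le e^{-t/2}$. For real $x$ with $|x|\le r$ and for $0\le t\le\beta$,*
$$\partial_tw_t=\beta^{-1}\Delta w_t-(x+\theta\nabla V)\cdot\nabla w_t+R_t,\qquad|R_t(x)|\le\varepsilon.\tag{8}$$

*Proof.* The drift is smooth with bounded derivatives, and the noise is additive. So $Z_t$ depends smoothly on $z$, and $w$ satisfies the backward Kolmogorov equation
$$\partial_tw_t=\beta^{-1}\Delta w_t-Dw_t[z+\theta N(z)],\tag{9}$$
for which no ellipticity is needed [13; Ch. 5]. The real derivative $J_t=DZ_t$ solves
$$\dot J_t=-(I+\theta DN(Z_t))J_t,\qquad J_0=I.$$
By (6), $\|J_t\|\le e^{-t/2}$. As $Dw_t=\mathbb E[Dh(Z_t)J_t]$, the first two claims follow.

Let $U_t$ solve $dU_t=-U_tdt+\sqrt{2/\beta}\,dB_t$ with $U_0=0$. Variation of constants and (6) give
$$|Z_t|\le|z|+|U_t|+r.$$
The generator of $U$ maps $\Phi(u)=e^{\beta|u|^2/4}$ to $(k/2-\beta|u|^2/4)\Phi(u)$, which is at most $e^{k/2}$. Stop $U$ when $|U_t|=r$, or at time $\beta$ if that comes first. Dynkin's formula yields
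$$\Pr\Bigl(\sup_{t\le\beta}|U_t|\ge r\Bigr)\le(1+\beta e^{k/2})\,e^{-25\Lambda}\le\varepsilon.$$

Now start (7) at $x$ with $|x|\le r$. Outside this exceptional event, the path stays in the ball of radius $3r$ up to time $\beta$. Near that ball $h$ and $N$ are holomorphic, so $J_t$ and $Dh(Z_t)J_t$ are complex linear. On the exceptional event we still have $\|Dh(Z_t)J_t\|\le1$. Consequently,
$$\bigl|Dw_t(x)[iv]-i\,Dw_t(x)[v]\bigr|\le2\varepsilon|v|\qquad(v\in\mathbb R^k).$$
Apply this in (9) with $v=\theta\operatorname{Im}\nabla V(x)$, which has norm at most $r$. This gives (8). $\square$

We come to the central step.

**Proposition 7.** *For $S$ as in Lemma 5 and every $\beta\ge Ck$, we have $\int_{\mathbb R^k}e^{-\beta S(x)}dx>0$.*

*Proof.* Let $\gamma$ be the centered Gaussian measure with covariance $\beta^{-1}I$. Since $\int e^{\beta|x|^2/4}d\gamma=2^{k/2}$,
$$\gamma(|x|\ge r/2)\le2^{k/2}e^{-\beta r^2/16}\le\varepsilon.\tag{10}$$
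Choose a smooth $\rho:\mathbb R^k\to[0,1]$ that equals $1$ for $|x|\le r/2$, vanishes for $|x|\ge r$, and satisfies $|\nabla\rho|\le4/r$. On the ball $|x|\le r$ define the complex measure $d\omega_\theta=e^{-\theta\beta V}d\gamma$. By (6), its density with respect to $\gamma$ has modulus at most $e^\Lambda$. Put
$$F(\theta)=\int\rho\,d\omega_\theta.$$

*Step 1: a differential inequality for $F$.* The Lebesgue density of $\omega_\theta$ has logarithmic gradient $-\beta(x+\theta\nabla V)$. Integrating (8) by parts therefore gives
$$\frac d{dt}\int w_t\rho\,d\omega_\theta=-\frac1\beta\int\nabla\rho\cdot\nabla w_t\,d\omega_\theta+\int R_t\rho\,d\omega_\theta.$$
The gradient $\nabla\rho$ vanishes for $|x|<r/2$. By (10) and Lemma 6, each term on the right has modulus at most $\varepsilon e^\Lambda$.

Integrate over $0\le t\le\beta$. On the support of $\rho$ we have $w_0=V$ and $|w_\beta(x)-w_\beta(0)|\le re^{-\beta/2}\le\varepsilon$. Hence
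$$\left|\int V\rho\,d\omega_\theta-w_\beta(0)F(\theta)\right|\le3\beta\varepsilon e^\Lambda.$$
Since $F'(\theta)=-\beta\int V\rho\,d\omega_\theta$ and $\beta|w_\beta(0)|\le\Lambda$, we obtain
$$|F'(\theta)|\le\Lambda|F(\theta)|+3\beta^2\varepsilon e^\Lambda\le\Lambda|F(\theta)|+e^{-3\Lambda}.\tag{11}$$

*Step 2: the integral does not vanish.* By (10), $F(0)\ge1/2$. Grönwall's inequality, applied to (11) from $\theta=1$ back to $\theta=0$, gives $F(0)\le e^\Lambda(|F(1)|+e^{-3\Lambda})$. Thus
$$|F(1)|\ge\tfrac12e^{-\Lambda}-e^{-3\Lambda}>\varepsilon.\tag{12}$$
The normalized integral $G(\beta)=(\beta/2\pi)^{k/2}\int e^{-\beta S}dx$ differs from $F(1)$ only through the region $|x|\ge r/2$. By Lemma 5,
$$|G(\beta)-F(1)|\le\left(\frac\beta{2\pi}\right)^{k/2}\left(1+\frac{r^2}4\right)^{-\beta/4}\int_{\mathbb R^k}(1+|x|^2)^{-\beta/4}dx.$$
The last integral equals $\pi^{k/2}\Gamma(\beta/4-k/2)/\Gamma(\beta/4)$. It is at most $(8\pi/\beta)^{k/2}$, because $(\log\Gamma)'(u)\ge\log(u-1)$ for $u>1$. So
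$$|G(\beta)-F(1)|\le2^ke^{-6\Lambda}\le\varepsilon.$$
Together with (12), this shows that $G(\beta)\ne0$.

*Step 3: the sign.* The function $G$ is real because $S(-x)=\overline{S(x)}$, and it is continuous on $(k,\infty)$. Substitute $x=\xi/\sqrt\beta$. As $\beta\to\infty$ the integrand tends to $e^{-|\xi|^2/2}$, and for $\beta\ge k+1$ it is dominated by $(1+|\xi|^2/(k+1))^{-(k+1)/2}$. Hence $G(\beta)\to1$. Since $G$ has no zero on $[Ck,\infty)$, it is positive there. $\square$

The two theorems now follow by Fourier inversion at a saddle point.

*Proof.* (Theorem 4). For $b\in\Omega$ define
$$f(y)=(2\pi)^{-k}\int_{\mathbb R^k}e^{(b+ix)\cdot y}\,p(b+ix)^{-\beta}\,dx.\tag{13}$$
By (4), the integrand is $O((1+|x|)^{-\beta})$, locally uniformly in $b$. Cauchy's estimates give the same decay for its derivatives. Differentiating (13) in $b_j$ produces $-i$ times the integral of an $x_j$-derivative, which is zero. So $f$ does not depend on $b$. It is continuous in $y$, and we show that it is nonnegative.

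(i) Suppose $v\cdot y>0$ for every nonzero $v\in\mathcal R$. Then $b\cdot y$ grows at least linearly as $b\to\infty$ in $\Omega$. Otherwise a limit of vectors $b/|b|$ would be a unit vector $v\in\mathcal R$ with $v\cdot y\le0$. Since $p$ has polynomial growth and vanishes on $\partial\Omega$, the function $b\cdot y+\beta\phi(b)$ attains its minimum at some $b\in\Omega$.

At this point $y=-\beta\nabla\phi(b)$. For this choice of $b$, formula (13) is a positive multiple of $\int e^{-\beta S}dx$. Proposition 7 gives $f(y)>0$.

(ii) Suppose $v\cdot y<0$ for some $v\in\mathcal R$. By (4),
$$|f(y)|\le c_{k,\beta}\,e^{b\cdot y}\,p(b)^{-\beta}\det(\nabla^2\phi(b))^{-1/2}.$$
Take $b=a+sv$ and let $s\to\infty$. Both $p(b)$ and $\det\nabla^2\phi(b)$ are positive rational functions of $s$, whereas $e^{b\cdot y}$ decays exponentially. Hence $f(y)=0$.

(iii) In the remaining case, $v\cdot y=0$ for some nonzero $v\in\mathcal R$. Case (ii) applies to $y-\eta v$ for every $\eta>0$, so $f(y)=0$ by continuity.

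Thus the continuous integrable function $x\mapsto p(b+ix)^{-\beta}$ has the nonnegative Fourier transform $e^{-b\cdot y}f(y)$. Such a transform is integrable, and inversion at $x=0$ gives (3) with $d\mu=f\,dy$. Case (ii) gives the claim about the support. $\square$

*Proof.* (Theorem 1). Parametrize the affine hull of $\mathcal X$ as $X(x)=X_0+\sum_{j=1}^kx_jA_j$, with $X_0\in\mathcal X$. Symmetric matrices have real eigenvalues, so $p(x)=\det X(x)$ is real-zero at $0$. Its domain is $\{x:X(x)\in\mathbb P_n\}$. By Theorem 4,
$$\det\left(\tfrac{X(x)+X(x')}2\right)^{-\beta}=\int e^{-x\cdot y/2}\,e^{-x'\cdot y/2}\,d\mu(y).$$
The right side is an inner product in $L_2(\mu)$, so the kernel is positive definite. $\square$

### 2.1 Families that embed into Hilbert space

By Schoenberg's theorem [14; Ch. 3], $\mathcal W(\mathcal X)=(0,\infty)$ holds exactly when $(\mathcal X,\delta_{\ell d})$ embeds isometrically into a Hilbert space. Commuting families have this property [1; Thm. 13]. We show that it also holds for every plane section, commuting or not. The hard part is contained in the following theorem.

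**Theorem 8** (Heinävaara [15]). *For Hermitian $A,B$ there is a positive measure $\nu$ on $\mathbb R^2$ with the following property. Let $f$ be measurable on $\mathbb R$ with $f(t)/t$ locally integrable, and put $Hf(s)=\int_0^1\frac{1-t}tf(st)\,dt$. Then for all real $x,y$,*
$$\operatorname{tr}Hf(xA+yB)=\int f(x\xi+y\eta)\,d\nu(\xi,\eta).$$

**Theorem 9.** *If $\mathcal X\subseteq\mathbb P_n$ has dimension at most two, then $\mathcal W(\mathcal X)=(0,\infty)$.*

*Proof.* After a congruence, which preserves $\delta_{\ell d}$, the set lies in a plane $\{I+xA+yB\}$. For an spd matrix $X=I+xA+yB$ put $u_X=1+x\xi+y\eta$.

Choose $t_0\in(-1,0)$ below the spectrum of $X-I$. Theorem 8, applied to the indicator of $(-\infty,t_0)$, shows that $u_X\ge1+t_0>0$ almost everywhere. Next take $f(t)=1-(1+t)^{-2}$ for $t\ge t_0$, and $f=0$ elsewhere. Direct integration gives $Hf(s)=\log(1+s)$ for $s\ge t_0$. Hence
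$$\log\det X=\int(1-u_X^{-2})\,d\nu.$$
Now $u_X$ is affine in $X$, and $u^{-2}=\int_0^\infty e^{-su}s\,ds$. Substituting in (1) gives
$$\delta_{\ell d}^2(X,Y)=\frac12\int\!\!\int_0^\infty\left(e^{-su_X/2}-e^{-su_Y/2}\right)^2s\,ds\,d\nu.$$
So $X\mapsto e^{-su_X/2}-e^{-s/2}$ is an isometric embedding into $L_2(\frac12s\,ds\,d\nu)$. $\square$

**Remark 10.** Any three matrices lie in a plane, so Theorem 9 contains the triangle inequality for $\delta_{\ell d}$ [1; Thm. 1]. The theorem fails in dimension three, as (2) shows for $\mathbb P_2$.

For convex cones, Sra's open problem has a complete answer.

**Theorem 11.** *A nonempty convex cone $\mathcal X\subseteq\mathbb P_n$ satisfies $\mathcal W(\mathcal X)=(0,\infty)$ if and only if there is an invertible $P$ such that $P^TXP$ is diagonal for every $X\in\mathcal X$.*

*Proof.* Sufficiency follows from the commuting case and congruence invariance. For necessity, apply a congruence so that $I$ lies in the relative interior of $\mathcal X$. It suffices to show that any $A,B$ in the linear span of $\mathcal X$ commute.

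For $\xi$ near $0$ in $\mathbb R^3$, put $g(\xi)=-\log\det(I+\xi_0I+\xi_1A+\xi_2B)$. Schoenberg's theorem gives $\sum_{i,j} c_ic_j\,g(\xi^i+\xi^j)\ge0$ whenever $\sum_i c_i=0$. Passing to limits of finite differences, we obtain $Q(\partial)^2g(0)\ge0$ for every real polynomial $Q$ without constant term.

Define a linear functional $\tau$ on $\mathbb R[u,v]$ by letting $\tau(u^iv^j)$ be the average trace of the words with $i$ letters $A$ and $j$ letters $B$. If $R$ is homogeneous of degree $2m\ge2$, then
$$R(\partial)g(0)=(2m-1)!\;\tau\bigl(R(1,u,v)\bigr).$$
Indeed, this follows from the series for $\log\det$ when $R$ is a power of a linear form, and such powers span. By homogenization, $\tau(q^2)\ge0$ for every real polynomial $q$.

Let $q=q(u)$ be the characteristic polynomial of $A$. Then $\tau(q^2)=0$, so the Cauchy–Schwarz inequality gives $\tau(q\cdot qv^2)=0$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_i$. There,
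$$\tau(u^lv^2)=\frac1{l+1}\sum_{m=0}^l\operatorname{tr}(A^mBA^{l-m}B)=\sum_{i,j}B_{ij}^2\int_0^1\bigl(t\alpha_i+(1-t)\alpha_j\bigr)^l\,dt.$$
It follows that
$$\sum_{i,j}B_{ij}^2\int_0^1q\bigl(t\alpha_i+(1-t)\alpha_j\bigr)^2dt=0.$$
The integral is positive when $\alpha_i\ne\alpha_j$. Hence $B_{ij}=0$ for all such pairs, and $AB=BA$. $\square$

## 3 Connections with hyperbolic polynomials

A homogeneous real polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and $s\mapsto p(x+se)$ is real-rooted for every real $x$. Such a polynomial is real-zero at $e$, and its domain $\Omega$ is its hyperbolicity cone. A smooth function $F$ on $\Omega$ is *completely monotone* if
$$(-1)^m\partial_{v_1}\cdots\partial_{v_m}F\ge0\qquad\text{for all }m\ge0\text{ and }v_1,\dots,v_m\in\Omega.$$

**Corollary 12.** *If $p$ is a hyperbolic polynomial in $k$ variables, of any degree, then $p^{-\beta}$ is completely monotone on its hyperbolicity cone for every $\beta\ge Ck$. For $k\ge3$, no threshold below $(k-2)/2$ works for all such $p$.*

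*Proof.* Since $\Omega$ is a convex cone, $\Omega\subseteq\mathcal R$. So $v\cdot y\ge0$ for $v\in\Omega$ and $y$ in the support of $\mu$, and differentiating (3) proves the first claim. For the Lorentz form $x_1^2-x_2^2-\dots-x_k^2$, a positive exponent $\beta$ is admissible exactly when $\beta\ge(k-2)/2$ [4; Thm. VII.3.1], [6]. $\square$

For determinants our lower bound is weaker. Let $m$ be the largest integer with $m(m+1)/2\le k$. Then $\mathbb P_m$ has dimension at most $k$. By (2), its admissible half-line begins at $(m-1)/2>\sqrt{k/2}-5/4$. Table 1 collects the results.

| Family | Admissible exponents | Ref. |
|---|---|---|
| All of $\mathbb P_n$ | exactly the set (2) | [1] |
| Any $m$ matrices | every positive $\beta\ge(m-2)/2$ | [1, 5] |
| Matrices, dimension $\le2$ | every $\beta>0$ | Thm. 9 |
| Convex cone of matrices | every $\beta>0$ iff diagonalizable by one congruence | Thm. 11 |
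| Matrices, dimension $k$ | every $\beta\ge Ck$; a uniform threshold must exceed $\sqrt{k/2}-5/4$ | Thm. 1, (2) |
| Hyperbolic polynomials, $k$ variables | every $\beta\ge Ck$; a uniform threshold must be at least $(k-2)/2$ | Cor. 12 |

Table 1: Exponents that give a positive definite kernel or, in the last row, a completely monotone power. Only the first row depends on the size of the matrices.

## 4 Application: powers of Gaussian quadratic forms

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $A_1,\dots,A_k$ be symmetric. Write $A(x)=\sum_jx_jA_j$. The vector $Q=(g^TA_1g,\dots,g^TA_kg)$ has characteristic function
$$\varphi(x)=\det(I-2iA(x))^{-1/2}.$$
For an integer $t\ge1$, the power $\varphi^t$ describes a sum of $t$ independent copies of $Q$. The question is which other real powers, defined through the continuous logarithm, are characteristic functions.

The Wishart distribution shows that small powers can fail when $k=3$. Basse-O'Connor, Pedersen and Rohde [16] studied the case $k=2$. They conjectured infinite divisibility when both components are sums of two Gaussian squares. Part (ii) below proves this for arbitrary pairs of forms.

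**Theorem 13.** *For all $n$ and all symmetric $A_1,\dots,A_k$:*

*(i) $\varphi^t$ is a characteristic function for every real $t\ge2Ck$;*

*(ii) if $k\le2$, then $Q$ is infinitely divisible.*

*Proof.* (i) Apply Theorem 4 to $p(x)=\det(I+2A(x))$ with $\beta=t/2$. As $p(0)=1$, the measure $\mu$ is a probability measure. Both sides of (3) extend holomorphically to $\Omega+i\mathbb R^k$. Evaluating at $-ix$ shows that $\mu$ has characteristic function $\varphi^t$.

(ii) We may assume $k=2$. Let $\nu$ be the measure of Theorem 8 for $A_1,A_2$. Taking $f(t)=|t|$ shows that $\int(|\xi|+|\eta|)\,d\nu<\infty$. Next take $f(t)=(1-2it)^{-2}-1$, treating real and imaginary parts separately. Then $Hf(s)=-\log(1-2is)$, and therefore
$$\log\varphi(x)=\frac12\int\!\!\int_0^\infty\left(e^{2is(x_1\xi+x_2\eta)}-1\right)se^{-s}\,ds\,d\nu(\xi,\eta).$$
This is a Lévy–Khintchine representation. Its Lévy measure is the image of $\frac12se^{-s}ds\,d\nu$ under $(s,\xi,\eta)\mapsto2s(\xi,\eta)$, which is positive and has a finite first moment. $\square$

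## 5 Conclusions and future work

On a family of affine dimension $k$, the log-det kernel is positive definite beyond a threshold linear in $k$, independently of the size and number of the matrices. The same proof gives the optimal order of the threshold for completely monotone powers of hyperbolic polynomials.

Several questions remain. (i) The constant $C$ is far too large for choosing bandwidths in practice, and we do not know whether $(k-2)/2$ suffices for all hyperbolic polynomials. (ii) We have not determined the optimal order for determinants. We suspect that it is $\sqrt k$, with the cones $\mathbb P_m$ as the worst cases. (iii) Theorems 9 and 11 settle Sra's embedding problem for sets of dimension at most two and for convex cones. It remains open for general sets of dimension three or more.

## References

[1] S. Sra. A new metric on the manifold of kernel matrices with application to matrix geometric means. In *NIPS*, 2012.

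[2] S. Sra. Positive definite matrices and the S-divergence. arXiv:1110.1773.

[3] S. G. Gindikin. Invariant generalized functions in homogeneous domains. *Functional Analysis and its Applications*, 9:50–52, 1975.

[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Clarendon Press, 1994.

[5] C. H. FitzGerald and R. A. Horn. On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.*, 61:633–642, 1977.

[6] A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.*, 213:323–392, 2014.

[7] M. Michałek, B. Sturmfels, C. Uhler, and P. Zwiernik. Exponential varieties. *Proc. London Math. Soc.*, 112:27–56, 2016.

[8] K. Kozhasov, M. Michałek, and B. Sturmfels. Positivity certificates via integral representations. In *Facets of Algebraic Geometry*, vol. II. Cambridge University Press, 2022.

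[9] G. Parisi. On complex probabilities. *Physics Letters B*, 131:393–395, 1983.

[10] G. Aarts, E. Seiler, and I.-O. Stamatescu. Complex Langevin method: When can it be trusted? *Physical Review D*, 81:054508, 2010.

[11] J. Sjöstrand and W.-M. Wang. Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions. *Ann. Sci. École Norm. Sup.*, 32:347–414, 1999.

[12] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[13] A. Friedman. *Stochastic Differential Equations and Applications*, vol. 1. Academic Press, 1975.

[14] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[15] O. Heinävaara. Tracial joint spectral measures. *Inventiones Mathematicae*, 2025. arXiv:2310.03227.

[16] A. Basse-O'Connor, J. Pedersen, and V. Rohde. On infinite divisibility of a class of two-dimensional vectors in the second Wiener chaos. arXiv:1705.09508, 2017.
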